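# Fast Rates in Polynomial Time for Model-Based Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online adversarial imitation learning with a transition class $\mathcal P$, a reward class $\mathcal R$ and an arbitrary stochastic expert. The horizon-free guarantee of Li, Zhou and Zhang (2025) pays $\tilde O(\sigma^2d_E\log|\mathcal P|/\epsilon^2)$ interactions for the unknown dynamics, where $\sigma^2$ is a return variance and $d_E$ is an eluder dimension. It also requires optimistic planning. We show that the dynamics can be paid for with $\tilde O(\log|\mathcal P|/\epsilon)$ interactions and as many demonstrations. This cost involves no variance, eluder dimension or horizon. Our algorithm fits an ensemble by return-weighted likelihood and plans by backward induction with a variance-clipped backup. It runs in polynomial time for $d$-dimensional mixture and softmax dynamics. Assuming local pseudorandom generators, every polynomial-time learner for softmax dynamics needs $d^{1-o(1)}/\epsilon$ interactions, even with any polynomial number of demonstrations. The interaction complexity of efficient imitation in this class is therefore $d^{1\pm o(1)}/\epsilon$.

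## 1 Introduction

Imitation learning trains a policy from expert trajectories when no reward signal is available. Adversarial imitation learning (AIL) does so by competing with the expert on every reward in a class, and it may run reward-free episodes in the environment. Model-based AIL uses these episodes to fit the dynamics and then plans in the fitted model.

Li, Zhou and Zhang (2025) gave a horizon-free, second-order analysis of this approach and asked for a tight account of what interaction contributes. Two features of their results leave that question open. Their lower bound on interaction carries a factor $e^{-N}$, so it vanishes once the number $N$ of demonstrations is logarithmic. Also, the algorithm they analyze, MB-AIL, maximizes jointly over policies and a version space of models. The algorithm they implement instead fits an ensemble to the demonstrations and to its own episodes. We therefore ask:

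> *How many interactions does a computationally efficient imitator need?*

There are two obstacles to a sharp answer. First, simulation lemmas bound an error in value by the square root of an error in log-likelihood, which gives the rate $\epsilon^{-2}$ in stochastic systems. Second, horizon-free estimation bounds concern mixtures of entire trajectory laws, and optimal planning in such a mixture is intractable (Steimle et al., 2021). Averaging the models at each step is tractable, but it lets a small minority of wrong models bias all $H$ steps.

Our contributions are as follows.

- **An algorithm.** Return-weighted AIL (RW-AIL) gives extra likelihood weight to the expert's successes and the learner's failures, which removes the square root. Its planner clips each model's prediction at a distance proportional to the local *variance* of the value function, which removes the horizon.
- **Fast upper bounds.** The unknown dynamics contribute $O(\log|\mathcal P|\log N/N)$ to the imitation gap. For a single reward, the cumulative regret against any expert over $K$ episodes is $O(\log|\mathcal P|\log K)$. With polynomially many demonstrations, $O(\log(|\mathcal P||\mathcal R|)/\epsilon)$ interactions suffice for every finite reward class.
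- **Nearly matching lower bounds.** For softmax dynamics, polynomial-time learners need $d^{1-o(1)}/\epsilon$ interactions under a cryptographic assumption. Unconditionally, learners with $K$ interactions need $\Omega(d/(\epsilon\log K))$ demonstrations. For a single reward, RW-AIL nearly attains both bounds at once.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\wedge b=\min\{a,b\}$. The notation $\tilde O$ hides logarithms. The squared Hellinger distance is $\mathbb H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Bold letters denote vectors indexed by $\mathcal R$, and their squares are taken coordinatewise.

## 2 Related Works

**Theoretical Understanding of Imitation Learning.** Rajaraman et al. (2020) study tabular imitation, and Foster et al. (2024) analyze behavioral cloning when the expert lies in a given policy class. Without such a class, Xu et al. (2024) and Li et al. (2025) use optimism and pay for an exploration dimension. The latter build on the horizon-free analysis of Wang et al. (2024).

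Zhou et al. (2026) obtain $1/\epsilon$ rates for a *regularized* objective, with polynomial dependence on the horizon and on eluder dimensions. Our objective is unregularized. Joshi et al. (2025) obtain a fast rate for optimal demonstrators in contextual bandits by upweighting hypotheses under which the learner errs. Our weighting is similar in spirit.

**Model Learning with Expert Data.** Ross and Bagnell (2012) showed that fitting a model to both expert and learner data can replace exploration. Vemula et al. (2023) and Ren et al. (2024) develop this idea, and we use it too. Their guarantees have square-root rates and polynomial horizon factors. Dann et al. (2026) study policy-aware model losses, also at square-root rates.

Reward-biased likelihood (Kumar and Becker, 1982; Zhang, 2022) adds a model's optimal value to its log-likelihood, which generally destroys concavity. We only reweight observed trajectories, as reward-weighted regression does for policies (Peters and Schaal, 2007).

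**Lower Bounds for Imitation Learning.** Foster et al. (2024) and Li et al. (2025) give $\Omega(\sigma_E^2/\epsilon^2)$ demonstration lower bounds for unknown rewards. Viano et al. (2026) show a representational benefit of querying the expert, which we never do. Our computational bound uses the assumption and the tuple encoding of Daniely and Vardi (2021).

**Table 1.** Summary of results. Here $L_{\mathcal R}=\log|\mathcal R|$, and $L$ is $\log|\mathcal P|$ for finite classes and $\tilde O(d)$ for parametric ones. Logarithms and terms $L_{\mathcal R}/\epsilon$ are omitted.

| Result | Demonstrations | Interactions |
|---|---|---|
| MB-AIL (Li et al., 2025) | $\sigma_E^2L_{\mathcal R}/\epsilon^2$ | $(1+\sigma^2L_{\mathcal R}+\sigma^2d_EL)/\epsilon^2+d_EL/\epsilon$ |
| **Theorem 5.1** | $\sigma_E^2L_{\mathcal R}/\epsilon^2+L/\epsilon$ | $\sigma^2L_{\mathcal R}/\epsilon^2+L/\epsilon$ |
| **Theorem 5.1**, one reward | $L/\epsilon$ | $L/\epsilon$ |
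| **Theorem 5.2** | polynomial | $L/\epsilon$ |
| **Theorem 5.7** (polynomial-time lower bound) | any polynomial | $d^{1-o(1)}/\epsilon$ |
| **Theorem 5.8** (lower bound) | $d/\epsilon$ | any polynomial in $d,1/\epsilon$ |

## 3 Preliminaries

**Time-homogeneous Episodic MDPs.** The state space is countable, the action set $\mathcal A$ is finite, and the horizon is $H$. Each episode starts from a fresh state $x=s_1$ drawn from an unknown distribution $\rho$. Each pair $(s,a)$ has a known set of possible successors, which supports the true kernel $P^\star$ and every $P\in\mathcal P$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ is *feasible* if it starts in the support of $\rho$ and respects these sets. We write

$$P(\tau)=\prod_{h=1}^HP(s_{h+1}|s_h,a_h),\qquad R_r(\tau)=\sum_{h=1}^Hr(s_h,a_h).$$

Policies may be randomized and history dependent. Let $\mathbb P^\pi_{P,x}$ be the trajectory law of $\pi$ in $P$ from $x$, and let $V^\pi_{P,r}(x)$ be its expected return. Put $V^\pi_r=\mathbb E_{x\sim\rho}V^\pi_{P^\star,r}(x)$. For a distribution $\nu$ on $\mathcal P$, define

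$$\mathbf M_\nu(\pi,x)=\mathbb E_{P\sim\nu}\mathbf V_P^\pi(x),\qquad I_\nu(\pi,x)=\mathbb E_{P\sim\nu}\mathbb H^2\big(\mathbb P^\pi_{P,x},\mathbb P^\pi_{P^\star,x}\big).$$

At most $S$ states are reachable from any one initial state. The number of initial states is unrestricted. *Polynomial time* allows polynomial dependence on $S,|\mathcal A|,H$ and $|\mathcal R|$, as ordinary value iteration for each reward would require. It includes the time to compute an action of the output policy.

**Online Adversarial Imitation Learning.** The learner receives $N$ independent trajectories of an arbitrary expert $\pi^E$ and runs $K$ episodes. It observes no rewards. The class $\mathcal R$ is finite, and for $\lambda\in\Delta(\mathcal R)$ we put $r_\lambda=\sum_r\lambda_rr$. A policy $\pi$ is an *$\epsilon$-optimal imitator* if

$$\mathrm{Gap}(\pi):=\max_{r\in\mathcal R}\big(V_r^{\pi^E}-V_r^\pi\big)\le\epsilon.$$

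By linearity, this also covers every reward in the convex hull of $\mathcal R$. If $\bar\pi$ is the uniform mixture of the policies played, then $\mathrm{Regret}(K)=K\cdot\mathrm{Gap}(\bar\pi)$.

Let $\sigma_E^2$ bound the variance of every $R_r$ under the expert in the true MDP. Let $\sigma^2\ge\sigma_E^2$ bound these variances under every deterministic policy.

**Assumption 3.1 (Bounded cumulative rewards).** Every $r\in\mathcal R$ is nonnegative, and $R_r(\tau)\le1$ for every feasible $\tau$.

**Assumption 3.2 (Realizability).** The learner has a prior $\nu_1$ on $\mathcal P$ such that

$$\nu_1\big\{P:\ P(s'|s,a)\ge e^{-1/((N+K)H)}P^\star(s'|s,a)\ \text{for all }s,a,s'\big\}\ge e^{1-L}.$$

For a finite class containing $P^\star$, the uniform prior gives $L=1+\log|\mathcal P|$. We also consider two parametric classes.

- **Mixture dynamics:** $P_\theta=\sum_{i\le d}\theta_iP_i$, with known kernels $P_i$ and $\theta$ in the simplex.
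- **Softmax dynamics:** $P_\theta(s'|s,a)\propto\exp\langle\theta,\phi(s,a,s')\rangle$ on the successor set, with known features $\phi\in\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\theta^\star\|_2\le W$.

## 4 Return-Weighted Adversarial Imitation Learning

The algorithm starts from the following observation. Fix one reward and let $\pi$ be optimal in a model $P$. Since $\log(1/u)\ge1-u$,

$$V^{\pi^E}-V^\pi\le\mathbb E_{\pi^E}\Big[R(\tau)\log\frac{P^\star(\tau)}{P(\tau)}\Big]+\mathbb E_{\pi}\Big[(1-R(\tau))\log\frac{P^\star(\tau)}{P(\tau)}\Big].\tag{1}$$

Indeed, the first term is at least $V^{\pi^E}-V_P^{\pi^E}$, the second is at least $V^\pi_P-V^\pi$, and $V_P^\pi\ge V_P^{\pi^E}$. So a weighted excess log-loss bounds the gap *linearly*.

**Algorithm 1 (RW-AIL).** The parameters are a batch size $b=K/N\in\mathbb N$, a step size $\eta$, a tilt $\gamma$ and an ensemble size $D$. Let $\lambda_1$ be uniform on $\mathcal R$. For $k=1,\dots,N$:

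1. Draw $D$ independent models from $\nu_k$. Let $\hat\nu_k$ be their empirical distribution and put $\hat{\mathbf M}=\mathbf M_{\hat\nu_k}$.
2. Read the $k$-th demonstration $\tau^E$. Put $\mathbf G=\mathbf R(\tau^E)$ and $\Phi_k(\mathbf g)=\eta^{-1}\log\sum_r\lambda_{k,r}e^{\eta g_r}$.
3. Define the policy $\pi^k$ as follows. Given the initial state $x$, set $\mathbf u^0=0$ and compute, for $j=1,\dots,N$,
$$\lambda^j=\nabla\Phi_k(\mathbf G-\mathbf u^{j-1}),\qquad \pi_j=\mathrm{WVI}(\hat\nu_k,r_{\lambda^j},x),\qquad \mathbf u^j=\frac1j\sum_{l\le j}\hat{\mathbf M}(\pi_l,x).$$
Then follow $\pi_j$ for a uniformly random $j$.
4. Run $\pi^k$ for $b$ episodes. In episode $i$, let $x_i$ be the initial state, $\mathbf u_i$ the vector $\mathbf u^N$, $\pi^{(i)}$ the selected policy and $\tau_i$ the trajectory. Put $\boldsymbol\xi_i=\mathbf R(\tau_i)-\hat{\mathbf M}(\pi^{(i)},x_i)$. Let $\bar{\mathbf u}$ and $\bar{\boldsymbol\xi}$ be the averages over $i$.
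5. Put $\bar\lambda=\nabla\Phi_k(\mathbf G-\bar{\mathbf u})$, $\hat{\mathbf g}_k=\mathbf G-\bar{\mathbf u}-\bar{\boldsymbol\xi}$ and $\lambda_{k+1}=\nabla\Phi_k(\hat{\mathbf g}_k)$.
6. With $w^E=\frac12+\gamma\langle\lambda_k,\mathbf R(\tau^E)\rangle$ and $w_i=\frac12-\gamma\langle\bar\lambda,\mathbf R(\tau_i)\rangle$, set
$$\nu_{k+1}(dP)\propto\nu_k(dP)\,P(\tau^E)^{w^E/2}\prod_{i\le b}P(\tau_i)^{w_i/(2b)}.$$

Output $\bar\pi=\mathrm{Unif}\{\pi^1,\dots,\pi^N\}$.

**Procedure A. Adversarial Reward Learning.** Step 5 is the multiplicative update of Syed and Schapire (2007). Step 3 first solves a smoothed game inside the ensemble by Frank–Wolfe iterations (cf. Zahavy et al., 2020). As in online learning with predictions (Rakhlin and Sridharan, 2013), the reward player then pays only for the residuals. This removes the variance-independent $1/\sqrt K$ term of MB-AIL.

**Procedure B. Model and Policy Learning.** Step 6 is a damped version of the weighting in (1). The weights are positive, so a log-concave likelihood stays log-concave.

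The planner $\mathrm{WVI}(\nu,r,x)$ is *winsorized value iteration*. Set $V_{H+1}=0$. For $h=H,\dots,1$ and each $(s,a)$ reachable from $x$ at step $h$, let $q_P$ and $v_P$ be the mean and variance of $V_{h+1}$ under $P(\cdot|s,a)$. With medians taken over $P\sim\nu$, set

$$m=\operatorname{med}q_P,\qquad t=\tfrac1{16}\operatorname{med}v_P,\qquad \tilde q_P=m+\operatorname{clip}_{[-t,t]}(q_P-m),\qquad\bar q=\mathbb E_\nu\tilde q_P.$$

Put $Q_h(s,a)=r(s,a)+\bar q$ and $V_h(s)=\max_aQ_h(s,a)$, and return the greedy policy.

The threshold $t$ scales with the variance and not with the standard deviation. It is large enough that the clipped part of a prediction is of second order. It is also small enough to be summable along a trajectory, by a law of total variance (cf. Azar et al., 2013).

**Lemma 4.1 (Planning).** Let $\nu$ be finitely supported, $\lambda\in\Delta(\mathcal R)$, $N\ge3$ and $\pi=\mathrm{WVI}(\nu,r_\lambda,x)$. For every policy $\pi'$,

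$$\langle\lambda,\mathbf M_\nu(\pi',x)-\mathbf M_\nu(\pi,x)\rangle\lesssim\big(I_\nu(\pi',x)+I_\nu(\pi,x)\big)\log N+\frac1N.$$

## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold, $N\ge3$ and $\delta\in(0,1/2)$. Let $\gamma=c/\log N$ for a small absolute constant $c$, and let

$$D=N^2\lceil SH\log(2|\mathcal A|)+\log|\mathcal R|\rceil,\qquad\eta=\frac18\wedge\sqrt{\frac{\log(|\mathcal R|/\delta)}{N(\sigma_E^2+\sigma^2/b)}}.$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$\frac{\mathrm{Regret}(K)}K\lesssim\sqrt{\Big(\frac{\sigma_E^2}N+\frac{\sigma^2}K\Big)\log\frac{|\mathcal R|}\delta}+\frac{\log|\mathcal R|+(L+\log\frac1\delta)\log N}N.$$

If $|\mathcal R|=1$ and $K=N$, then with probability at least $1-\delta$,

$$\mathrm{Regret}(K)\lesssim\Big(L+\log\frac1\delta\Big)\log K.$$

The remaining variance term in $K$ can be removed by using more demonstrations.

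**Theorem 5.2.** Suppose Assumptions 3.1 and 3.2 hold, $\epsilon,\delta\in(0,1/2)$ and

$$K\ge\frac{4\big(L+\log(4|\mathcal R|/\delta)\big)}\epsilon.$$

Suppose $N$ exceeds a fixed polynomial in $K,H,S,|\mathcal A|,|\mathcal R|$ and $1/\delta$. Then the algorithm of Appendix A.5 returns an $\epsilon$-optimal imitator with probability at least $1-\delta$.

Both algorithms run in polynomial time, apart from drawing polynomially many samples from weighted-likelihood posteriors.

**Corollary 5.3.** For mixture and softmax dynamics, both algorithms can be implemented in polynomial time, including polynomial dependence on $d$ and $W$. Algorithm 1 returns an $\epsilon$-optimal imitator with

$$N=\tilde O\Big(\frac{\sigma_E^2\log|\mathcal R|}{\epsilon^2}+\frac{d+\log|\mathcal R|}\epsilon\Big),\qquad K=\tilde O\Big(\frac{\sigma^2\log|\mathcal R|}{\epsilon^2}+\frac{d+\log|\mathcal R|}\epsilon\Big).$$

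For one reward, $N=K=\tilde O(d/\epsilon)$ suffices. With polynomially many demonstrations, $K=\tilde O((d+\log|\mathcal R|)/\epsilon)$ suffices for every $\mathcal R$.

**Remark 5.4 (Comparison with MB-AIL).** The interaction cost $\sigma^2d_EL/\epsilon^2$ becomes $L/\epsilon$. For finite classes, the bound does not depend on $H$ even logarithmically. The price is an additional $L/\epsilon$ demonstrations. This term is of lower order when $\epsilon\le\sigma_E^2\log|\mathcal R|/L$, and Theorem 5.8 shows that it is necessary without an exploration assumption. Unlike MB-AIL, we use variance bounds to set $\eta$, and our $\sigma^2$ ranges over all deterministic policies.

**Remark 5.5 (Stochasticity).** Variance multiplies $\log|\mathcal R|$ but never $L$. Noise makes it harder to find the rewards on which the learner trails the expert. It does not raise the cost of the model in our bounds.

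### 5.2 Lower Bounds

**Assumption 5.6 (Local pseudorandom generators; Daniely and Vardi, 2021).** For every constant $s>1$ there are a constant $\kappa$ and a predicate $\chi:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Draw a uniform seed $z\in\{0,1\}^n$ and $n^s$ independent uniform ordered $\kappa$-tuples $\iota$ of distinct indices. No randomized polynomial-time algorithm distinguishes the tuples labelled by $\chi(z_\iota)$ from the tuples labelled by fair coins with advantage above $1/3$ for all large $n$.

**Hard instance.** The instance consists of $d^{1-o(1)}$ independent blocks, which together have probability $\Theta(\epsilon)$. In each block the expert follows a pseudorandom rule that is safe under every candidate model. A failure would reveal which model is correct, but the demonstrations contain no failures. An efficient learner must therefore visit a constant fraction of the blocks itself.

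**Theorem 5.7.** Suppose Assumption 5.6 holds. Fix $\alpha\in(0,1)$ and a rational $c>0$, and let $\epsilon=d^{-c}$. No polynomial-time learner with

$$K\le d^{1-\alpha}/\epsilon$$

returns an $\epsilon$-optimal imitator with probability at least $1/2$ on all softmax instances for all large $d$. This holds for any polynomial number of demonstrations, and already for $H=2$, $|\mathcal A|=2$, $|\mathcal R|=1$, $S=3$, $W\le d^2$ and deterministic experts.

**Theorem 5.8.** Let $\epsilon\le1/4$, $n=\lceil\log_2(100(K+1))\rceil$ and $d>n$. Suppose a learner with $K$ interactions and unlimited computation returns an $\epsilon$-optimal imitator with probability at least $1/2$ on all softmax instances with $H=2$, $|\mathcal R|=1$ and $|\mathcal A|=2^n$. Then $N=\Omega(d/(n\epsilon))$.

**Remark 5.9.** The obstacle in Theorem 5.7 is purely computational. The expert in its proof lies in a class of at most $2^d$ deterministic policies. Exhaustive behavioral cloning therefore succeeds with $O(d/\epsilon)$ demonstrations and no interaction.

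## 6 Conclusion

Return weighting and variance clipping let an efficient imitator pay for unknown dynamics at the rate $1/\epsilon$, without optimism or polynomial dependence on the horizon. For softmax dynamics, this determines the interaction complexity of polynomial-time imitation up to a factor $d^{o(1)}$ and logarithms, under Assumption 5.6. For several rewards, we do not know whether one efficient algorithm can attain both the demonstration bound of Theorem 5.1 and the interaction bound of Theorem 5.2.

## A Proof of the Upper Bounds

### A.1 Technical Lemmas

The facts in this subsection are standard. We include short proofs.

**Lemma A.1.** Let $p,q$ be distributions and $e=\mathbb H^2(p,q)$.

(a) If $|f|\le c$, then $|\mathbb E_pf-\mathbb E_qf|\le2\sqrt{e\,\mathbb E_qf^2}+ce$.

(b) If $0\le f\le1$, then $\mathbb E_pf\le2\mathbb E_qf+2e$ and $|\mathbb E_pf-\mathbb E_qf|\le\sqrt e$.

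(c) If $0\le f\le1$, then $|\mathbb E_pf-\mathbb E_qf|\le2\sqrt{e\operatorname{Var}_qf}+e$ and $\operatorname{Var}_pf\le2\operatorname{Var}_qf+2e$.

(d) If the function $w$ takes values in $[c,1-c]$ with $c\ge0$, then $\mathbb E_q[(p/q)^w]\le1+\mathbb E_pw-\mathbb E_qw-ce$.

*Proof.* For (a), write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and use Cauchy–Schwarz. For (b), use $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\mathrm{TV}\le\mathbb H$. For (c), apply (a) to $f-\mathbb E_qf$ and (b) to its square.

Part (d) follows by summing the refined Young inequality (Kittaneh and Manasrah, 2010). For $w\le1/2$ this reads

$$p^wq^{1-w}\le2w\sqrt{pq}+(1-2w)q=wp+(1-w)q-w(\sqrt p-\sqrt q)^2,$$

and the case $w\ge1/2$ is symmetric. ∎

**Lemma A.2.** Let $e_h=\mathbb H^2(P(\cdot|s_h,a_h),P^\star(\cdot|s_h,a_h))$ and $e=\mathbb H^2(\mathbb P^\pi_{P,x},\mathbb P^\pi_{P^\star,x})$. Under $\mathbb P^\pi_{P^\star,x}$ we have $\mathbb E[1\wedge\sum_he_h]\le6e$.

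*Proof.* Let $\ell_h$ be the square root of the likelihood ratio of $P$ to $P^\star$ over the first $h$ transitions. Then $\mathbb E\ell_{h-1}-\mathbb E\ell_h=\frac12\mathbb E[\ell_{h-1}e_h]$. Hence $\mathbb E\sum_h\ell_{h-1}e_h=2(1-\mathbb E\ell_H)=e$.

Let $F$ be the event that some $\ell_h<1/2$. Splitting $F$ by the first such $h$ gives $\mathbb P_P(F)\le\mathbb P_{P^\star}(F)/4$. Therefore $e\ge(\sqrt{\mathbb P_{P^\star}(F)}-\sqrt{\mathbb P_P(F)})^2\ge\mathbb P_{P^\star}(F)/4$. Finally, $1\wedge\sum_he_h\le2\sum_h\ell_{h-1}e_h+\mathbf 1_F$. ∎

**Lemma A.3.** Let $X_k$ be adapted with $|\eta X_k|\le1$, and let $\mathbb E_k$ condition on the past. With probability at least $1-\delta$,

$$\sum_kX_k\le\sum_k\big(\mathbb E_kX_k+\eta\,\mathbb E_kX_k^2\big)+\eta^{-1}\log(1/\delta).$$

*Proof.* Use $e^u\le1+u+u^2$ for $|u|\le1$, and apply Markov's inequality to the resulting exponential supermartingale. ∎

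### A.2 Upper Bound for the Planning Error

*Proof of Lemma 4.1.* Write $r=r_\lambda$. The number $\bar q$ lies between the smallest and largest values of $V_{h+1}$ on the successor set. By induction, $V_h(s)$ lies between zero and the largest feasible remaining return. So along every feasible trajectory,

$$U_h:=\sum_{j<h}r(s_j,a_j)+V_h(s_h)\in[0,1].$$

**Step 1: one backup.** Fix $(h,s,a)$. Put $q=q_{P^\star}$, $v=v_{P^\star}$ and $e_P=\mathbb H^2(P(\cdot|s,a),P^\star(\cdot|s,a))$. Let $\mu$ be the largest median of $e_P$, so that $\nu(e_P\le\mu)>1/2$ and $\nu(e_P\ge\mu)\ge1/2$.

The set $\{e_P\le\mu\}$ meets every set of mass at least $1/2$. It thus contains models on each side of the median of $q_P$, and on each side of the median of $v_P$. Lemma A.1(c) gives

$$|m-q|\le2\sqrt{v\mu}+\mu,\qquad t\le(v+\mu)/8,\qquad v\le32t+2\mu.\tag{2}$$

Since $2\sqrt{v\mu}\le v/8+8\mu$,

$$|\bar q-q|\le t+|m-q|\le v/4+10\mu.\tag{3}$$

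Put $y_P=e_P+\mu$. Lemma A.1(c) and (2) give $|q_P-m|\lesssim\sqrt{ty_P}+y_P$. Therefore

$$|q_P-\tilde q_P|=(|q_P-m|-t)_+\lesssim y_P,\qquad|\tilde q_P-m|\lesssim\sqrt{ty_P}.\tag{4}$$

The first bound uses $C\sqrt{ty_P}\le t+C^2y_P/4$. The second uses $|\tilde q_P-m|\le t$ when $y_P>t$.

Now fix any policy $\pi'$ and put $I=I_\nu(\pi',x)$. Write $\mathbb E_P$ and $\mathbb E_\star$ for expectations under $\pi'$ from $x$ in $P$ and $P^\star$. A subscript $h$ denotes evaluation at $(h,s_h,a_h)$, and $\mathcal F_h$ is the history through $a_h$.

**Step 2: accumulated model error.** Let $Y_P=1\wedge\sum_hy_{P,h}$. On a fixed trajectory, choose $0\le\mu_h'\le\mu_h$ with $\sum_h\mu'_h=1\wedge\sum_h\mu_h$. Then

$$\mathbb E_\nu\Big[1\wedge\sum_he_{P,h}\Big]\ge\sum_h\mu'_h\,\nu(e_{P,h}\ge\mu_h)\ge\frac12\Big(1\wedge\sum_h\mu_h\Big).$$

Lemma A.2, followed by Lemma A.1(b), gives

$$\mathbb E_\star\Big[1\wedge\sum_h\mu_h\Big]\lesssim I,\qquad\mathbb E_\nu\mathbb E_\star Y_P\lesssim I,\qquad\mathbb E_\nu\mathbb E_PY_P\lesssim I.\tag{5}$$

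**Step 3: the thresholds are summable.** Put $B=12\log N$. Let $T$ be the first $h$ with $\sum_{j\le h}t_j>B$, and let $T_0$ be the first $h$ with $\sum_{j\le h}\mu_j>1$. Such times equal $H+1$ if they do not occur.

Under $P^\star$, given $\mathcal F_h$, the variable $U_{h+1}$ has variance $v_h$. By (3), its mean is at most $U_h+v_h/4+10\mu_h$. Since $U_h\in[0,1]$,

$$\mathbb E_\star[(1-U_{h+1})^2\mid\mathcal F_h]\ge(1-U_h)^2+v_h/2-20\mu_h.$$

Summing gives $\mathbb E_\star[\sum_{h\le j<T_0}v_j\mid\mathcal F_h]\le42$ for every $h$. By (2), $\mathbb E_\star[\sum_{h\le j<T_0}t_j\mid\mathcal F_h]\le6$.

Let $A=\sum_{j<T_0}t_j$. We have $A^p\le p!\sum_{j_1\le\dots\le j_p<T_0}t_{j_1}\cdots t_{j_p}$. Conditioning successively on the inner sums gives $\mathbb E_\star A^p\le p!\,6^p$, so $\mathbb E_\star e^{A/12}\le2$. By (5),

$$\mathbb P_\star(T\le H)\le\mathbb P_\star(T_0\le H)+\mathbb P_\star(A>B)\lesssim I+1/N.$$

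Lemma A.1(b) then gives

$$\mathbb E_\nu\mathbb P_P(T\le H)\lesssim I+1/N.\tag{6}$$

**Step 4: isolating the first-order term.** Let $T_P$ be the smaller of $T$ and the first $h$ with $\sum_{j\le h}y_{P,j}>1$. Put $\Delta_h=V_h(s_h)-Q_h(s_h,a_h)\ge0$. Telescoping $U_h$ up to $T_P$ gives

$$V^{\pi'}_{P,r}(x)-V_1(x)=\mathbb E_P[U_{H+1}-U_{T_P}]+\mathbb E_P\sum_{h<T_P}(q_{P,h}-\bar q_h-\Delta_h).$$

The first term has absolute value at most $\mathbb P_P(T\le H)+\mathbb E_PY_P$. Define

$$X_P=\sum_{h<T}(\tilde q_{P,h}-\bar q_h).$$

By (4), replacing $q_P$ by $\tilde q_P$ before $T_P$ costs $O(Y_P)$. Extending the sum from $T_P$ to $T$ costs at most $2B\,\mathbf 1\{T_P<T\}\le2BY_P$. Hence (5) and (6) give

$$\Big|\mathbb E_\nu V^{\pi'}_{P,r}(x)-V_1(x)+\mathbb E_\nu\mathbb E_P\sum_{h<T_P}\Delta_h-\mathbb E_\nu\mathbb E_PX_P\Big|\lesssim BI+\frac1N.\tag{7}$$

**Step 5: cancellation.** The time $T$ does not depend on $P$. So $\mathbb E_\nu X_P=0$ on every trajectory, and

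$$\mathbb E_\nu\mathbb E_PX_P=\mathbb E_\nu(\mathbb E_P-\mathbb E_\star)X_P.$$

Write $X_P=X'_P-\mathbb E_\nu X'_P$ with $X'_P=\sum_{h<T}(\tilde q_{P,h}-m_h)$. We have $|X'_P|\le B$. By (4) and Cauchy–Schwarz, we also have $(X'_P)^2\lesssim B\sum_hy_{P,h}$. Together these give $\mathbb E_\nu X_P^2\le\mathbb E_\nu(X_P')^2\lesssim B^2\,\mathbb E_\nu Y_P$ on every trajectory. Lemma A.1(a), Cauchy–Schwarz and (5) now yield

$$|\mathbb E_\nu\mathbb E_PX_P|\le2\sqrt{I\cdot\mathbb E_\nu\mathbb E_\star X_P^2}+2BI\lesssim BI.$$

By (7), $\mathbb E_\nu V_{P,r}^{\pi'}(x)-V_1(x)\lesssim BI+1/N$. For the greedy policy all $\Delta_h$ vanish, so the same bound holds in absolute value. Subtracting proves the lemma. ∎

### A.3 Upper Bound for the Model Error

From now on, $\mathbb E_k$ conditions on the rounds before $k$ and on the $k$-th ensemble. In the notation of round $k$, define

$$I_k=\mathbb E_k\big[I_{\nu_k}(\pi^E,x_1)+I_{\nu_k}(\pi^{(1)},x_1)\big],$$

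$$\beta_k=\mathbb E_k\big[\langle\lambda_k,\mathbf G-\mathbf M_{\nu_k}(\pi^E,x_1)\rangle+\langle\bar\lambda,\mathbf M_{\nu_k}(\pi^{(1)},x_1)-\mathbf R(\tau_1)\rangle\big].$$

Thus $\beta_k$ measures how much the posterior underrates the expert and overrates the learner. The next lemma extends the usual argument for fractional posteriors (Zhang, 2006) to exponents that depend on the return.

**Lemma A.4.** If $\gamma\le1/4$, then with probability at least $1-\delta$,

$$\sum_{k\le N}(\gamma\beta_k+I_k/4)\le2\big(L+\log(1/\delta)\big).$$

*Proof.* Put $\ell_P(\tau)=P(\tau)/P^\star(\tau)$ and

$$Z_k=\mathbb E_{P\sim\nu_k}\Big[\ell_P(\tau^E)^{w^E/2}\prod_i\ell_P(\tau_i)^{w_i/(2b)}\Big].$$

The product $\prod_kZ_k$ is the $\nu_1$-expectation of all these factors. The exponents in each round sum to at most one, so Assumption 3.2 gives $\prod_kZ_k\ge e^{-L}$.

By the weighted AM–GM inequality,

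$$Z_k\le\frac12\mathbb E_{\nu_k}\ell_P(\tau^E)^{w^E}+\frac1{2b}\sum_i\mathbb E_{\nu_k}\ell_P(\tau_i)^{w_i}.$$

Apply Lemma A.1(d) with $c=1/4$ to each term. For the learner's episodes, first condition on the demonstration, all initial states and all selected policies, which fixes $\bar\lambda$. By symmetry in $i$,

$$\mathbb E_kZ_k\le1-\tfrac12(\gamma\beta_k+I_k/4).$$

The product $\prod_k(Z_k/\mathbb E_kZ_k)$ has mean one. By Markov's inequality, with probability at least $1-\delta$ we have $-L\le\sum_k\log\mathbb E_kZ_k+\log(1/\delta)$. The claim follows from $\log u\le u-1$. ∎

We also need to compare the ensemble with the posterior. For an initial state $x$, consider $\pi^E$ and the at most $|\mathcal A|^{SH}$ deterministic Markov policies on the states reachable from $x$. With the maximum taken over these policies, put

$$\omega_k=\mathbb E_{x\sim\rho}\max_\pi\max\big\{\|\mathbf M_{\hat\nu_k}(\pi,x)-\mathbf M_{\nu_k}(\pi,x)\|_\infty,\ |I_{\hat\nu_k}(\pi,x)-I_{\nu_k}(\pi,x)|\big\}\le2.$$

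The maximal inequality for averages of bounded variables gives

$$\mathbb E[\omega_k\mid\text{earlier rounds}]\lesssim\sqrt{(SH\log(2|\mathcal A|)+\log|\mathcal R|)/D}.\tag{8}$$

The right side is at most $1/N$. By Lemma A.3, with probability at least $1-\delta$,

$$\sum_k\omega_k\lesssim1+\log(1/\delta).\tag{9}$$

Put $a_k=I_k+\omega_k+1/N$.

### A.4 Reward Error and Proof of Theorem 5.1

**One reward.** In this case $\pi^k$ is determined by the ensemble. By the definition of $\beta_k$ and Lemma 4.1,

$$V^{\pi^E}-V^{\pi^k}=\beta_k+\mathbb E_x[M_{\nu_k}(\pi^E,x)-M_{\nu_k}(\pi^k,x)]\le\beta_k+C_0a_k\log N$$

for an absolute constant $C_0\ge1$. If $\gamma=c/\log N$ with $c\le1/(4C_0)$, then Lemma A.4 and (9) give

$$\sum_k(\beta_k+C_0a_k\log N)\lesssim\big(L+\log(1/\delta)\big)\log N.\tag{10}$$

This proves the second claim of the theorem.

**The inner loop.** For general $\mathcal R$, fix $k$ and $x$. Put $f(\mathbf u)=\Phi_k(\mathbf G-\mathbf u)$, $\mathbf u^E=\hat{\mathbf M}(\pi^E,x)$ and

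$$\mathrm{err}_j=\langle\lambda^j,\mathbf u^E-\hat{\mathbf M}(\pi_j,x)\rangle_+\in[0,1].$$

The function $f$ is convex and $\eta$-smooth in $\|\cdot\|_\infty$, and $\nabla f(\mathbf u^{j-1})=-\lambda^j$. With $F_j=f(\mathbf u^j)-f(\mathbf u^E)$, smoothness and then convexity give

$$jF_j\le(j-1)F_{j-1}+\mathrm{err}_j+\eta/(2j).$$

Let $\mathrm{err}(x)$ be the average of $\mathrm{err}_1,\dots,\mathrm{err}_N$. Summing over $j$ yields

$$f(\mathbf u^N)\le f(\mathbf u^E)+\mathrm{err}(x)+\frac{\log N}N.\tag{11}$$

By Lemma 4.1, $\mathbb E_k\,\mathrm{err}(x_i)\lesssim a_k\log N$.

**Regret decomposition.** Fix $r$ and put $g_k=V_r^{\pi^E}-V_r^{\pi^k}$. Since $\lambda_{N+1,r}\le1$,

$$\sum_k\hat g_{k,r}\le\eta^{-1}\log|\mathcal R|+\sum_k\Phi_k(\hat{\mathbf g}_k).$$

By the definition of $\bar\lambda$,

$$\Phi_k(\hat{\mathbf g}_k)=\Phi_k(\mathbf G-\bar{\mathbf u})+\eta^{-1}\log\langle\bar\lambda,e^{-\eta\bar{\boldsymbol\xi}}\rangle.$$

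Put $\boldsymbol\zeta_i=\mathbf G-\hat{\mathbf M}(\pi^E,x_i)$. Convexity, (11) and $e^u\le1+u+u^2$ give $\Phi_k(\hat{\mathbf g}_k)\le\Gamma_k+(\log N)/N$, where

$$\Gamma_k=\frac1b\sum_i\big(\langle\lambda_k,\boldsymbol\zeta_i\rangle+\eta\langle\lambda_k,\boldsymbol\zeta_i^2\rangle+\mathrm{err}(x_i)\big)-\langle\bar\lambda,\bar{\boldsymbol\xi}\rangle+\eta\langle\bar\lambda,\bar{\boldsymbol\xi}^2\rangle.$$

Let $X_k=g_k-\hat g_{k,r}+\Gamma_k$. Then $|X_k|\le8$ and

$$\sum_kg_k\le\eta^{-1}\log|\mathcal R|+\log N+\sum_kX_k.\tag{12}$$

**Moments.** Put $\bar\sigma^2=\sigma_E^2+\sigma^2/b$. We use two facts. First, Lemma A.1(b) gives

$$\|\hat{\mathbf M}(\pi,x)-\mathbf V_{P^\star}^\pi(x)\|_\infty^2\le I_{\hat\nu_k}(\pi,x).$$

We call such differences model errors. Those arising below have second moment $O(a_k)$. Second, for a fixed ensemble, demonstration and index $j$, the rule $x\mapsto\pi_j$ is a deterministic policy. Its return variance is at most $\sigma^2$, and so are the parts of that variance within and between initial states.

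1. Each coordinate of $\boldsymbol\zeta_i$ is a centered expert return, minus a centered conditional expert value, plus a model error. Its second moment is $O(\sigma_E^2+a_k)$.

2. Each coordinate of $\bar{\boldsymbol\xi}$ is an average of $b$ conditionally independent centered returns, plus an average of model errors. Its second moment is $O(\sigma^2/b+a_k)$. Since $\bar\lambda\le e^{2\eta}\lambda_k\le2\lambda_k$, the same bound holds for $\mathbb E_k\langle\bar\lambda,\bar{\boldsymbol\xi}^2\rangle$.

3. We have
$$g_k-\hat g_{k,r}=(V_r^{\pi^E}-G_r)+\frac1b\sum_i(u_{i,r}+\xi_{i,r}-V_r^{\pi^k}).$$
Given the demonstration, the summands over $i$ are independent and centered. Each is the sum of a model error, the term $V^{\pi^k}_{P^\star,r}(x_i)-V_r^{\pi^k}$, and $\xi_{i,r}$. The middle term has variance at most $\sigma^2$, by Jensen's inequality over $j$. Hence $g_k-\hat g_{k,r}$ has mean zero and second moment $O(\bar\sigma^2+a_k)$.

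4. The linear terms of $\Gamma_k$ have mean at most $\beta_k+2\omega_k$.

Combine these bounds with $\mathrm{err}^2\le\mathrm{err}$, and enlarge the absolute constant $C_0$ if necessary. This gives

$$\mathbb E_kX_k+\eta\,\mathbb E_kX_k^2\le\beta_k+C_0a_k\log N+C_0\eta\bar\sigma^2.$$

Apply Lemma A.3 with a union bound over $r$, and then use (10) and (12). With probability at least $1-3\delta$,

$$N\cdot\mathrm{Gap}(\bar\pi)\lesssim\frac{\log(|\mathcal R|/\delta)}\eta+\eta N\bar\sigma^2+\big(L+\log(1/\delta)\big)\log N.$$

Rescaling $\delta$ and substituting $\eta$ proves the theorem. ∎

### A.5 Proof of Theorem 5.2

**The algorithm.** Let $\mathcal D$ consist of $n=\lfloor N/2\rfloor$ demonstrations, and keep the others in reserve. For each reward, maintain

$$\nu_{k,r}(dP)\propto\nu_1(dP)\prod_{\tau\in\mathcal D}P(\tau)^{1/2}\prod_{j<k}P(\tau_j)^{1-R_r(\tau_j)},$$

where $\tau_j$ is the learner's $j$-th episode.

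In round $k\le K$, draw $D$ models from each $\nu_{k,r}$ and call the first of them $P^0$. Let $\mathrm{pen}(s,a)$ be the largest total variation distance between $P^0(\cdot|s,a)$ and $P(\cdot|s,a)$ over the models drawn in this round, in the manner of Yu et al. (2020). Let $\tilde V_r^\pi$ be the value of $\pi$ in $P^0$ with reward $r-\mathrm{pen}$, averaged over $\rho$.

Run multiplicative weights over $\mathcal R$. Answer each weight vector $\lambda$ with the policy $\pi$ given by value iteration in $P^0$ for $r_\lambda-\mathrm{pen}$. Estimate the gains $V_r^{\pi^E}-\tilde V_r^\pi$ to within $\epsilon/8$ from the returns and initial states of fresh reserve demonstrations. Iterate until the average regret of multiplicative weights is at most $\epsilon/8$. The gains are bounded by $H+1$, so polynomially many iterations and demonstrations suffice, with total failure probability at most $\delta/4$.

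Let $\pi^k$ be the uniform mixture of these answers, and play it for one episode. Output the uniform mixture of $\pi^1,\dots,\pi^K$.

**The posteriors do not overrate the learner.** Let $\Lambda_{k,r}(P)$ be the likelihood product defining $\nu_{k,r}$, with $\ell_P$ in place of $P$. Put $\bar\Lambda_{k,r}=\mathbb E_{\nu_1}\Lambda_{k,r}$. Then $\bar\Lambda_{k,r}\ge e^{-L}$ and $\mathbb E\bar\Lambda_{1,r}\le1$.

Put $M_{k,r}=\mathbb E_xM_{\nu_{k,r},r}(\pi^k,x)$. By Lemma A.1(d) with $c=0$, the ratio $\bar\Lambda_{k+1,r}/\bar\Lambda_{k,r}$ has conditional mean at most $1+V_r^{\pi^k}-M_{k,r}$. Markov's inequality gives, with probability at least $1-\delta/4$ and for all $r$,

$$\sum_k(M_{k,r}-V_r^{\pi^k})\le L+\log(4|\mathcal R|/\delta)\le\epsilon K/4.\tag{13}$$

**The penalty is small for the expert.** Let $h_P$ be the squared Hellinger distance between the expert's trajectory laws in $P$ and $P^\star$. Each learner factor in $\Lambda_{k,r}(P)$ has conditional mean at most 2. Hence $\mathbb E\Lambda_{k,r}(P)\le e^{-nh_P/2}2^K$. Since $\bar\Lambda_{k,r}\ge e^{-L}$, we get $\mathbb E\,\mathbb E_{\nu_{k,r}}e^{nh_P/2}\le2^Ke^L$. Jensen's inequality gives

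$$\mathbb E\,\mathbb E_{\nu_{k,r}}h_P\le2(K+L)/n.$$

Put $\epsilon'=\epsilon/(40HD|\mathcal R|)$. For polynomially large $n$, with probability at least $1-\delta/4$, all $KD|\mathcal R|$ drawn models have $\sqrt{h_P}\le\epsilon'$. The expert's laws under any two of them are then within $2\epsilon'$ in total variation.

The expected total variation distance between two conditional laws is at most twice the distance between the joint laws. So the expert's expected total penalty in $P^0$ is at most $4HD|\mathcal R|\epsilon'$. It follows that $\tilde V_r^{\pi^E}\ge V_r^{\pi^E}-\epsilon/8$.

**Conclusion.** Each answer is at least as good as the expert for its weighted penalized reward. The regret and estimation bounds therefore give $\tilde V_r^{\pi^k}\ge V_r^{\pi^E}-\epsilon/2$ for all $r$.

Values lie in $[0,1]$, so the simulation lemma gives $\mathbb E_xV^\pi_{P,r}(x)\ge\tilde V_r^\pi$ for every drawn $P$. By (8) and Markov's inequality, a polynomial $D$ makes all ensemble errors at most $\epsilon/4$, with probability at least $1-\delta/4$. Thus $M_{k,r}\ge V_r^{\pi^E}-3\epsilon/4$ for all $k$ and $r$. Combining this with (13) proves the theorem. ∎

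### A.6 Proof of Corollary 5.3

Put $a=1/(2(N+K)H)$.

For mixture dynamics, take the uniform prior on the simplex $\Delta_d$. On the set $(1-a)\theta^\star+a\Delta_d$ we have $P_\theta\ge(1-a)P^\star\ge e^{-2a}P^\star$. Hence $L\le1+d\log(1/a)$.

For softmax dynamics, take the uniform prior on the ball of radius $W+1$. The function $\log P_\theta(s'|s,a)$ is 2-Lipschitz in $\theta$. So the ball of radius $a$ around $\theta^\star$ lies in the set of Assumption 3.2, and $L\le1+d\log((W+1)/a)$.

In both cases each posterior has an explicit log-concave density on a convex body of polynomial diameter. By the same estimates, the density is within a constant factor of its maximum on a ball of inverse-polynomial radius, which convex optimization can locate. Such a distribution can be sampled to any inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2007). Couple the approximate samples with exact ones, and apply Theorems 5.1 and 5.2. ∎

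## B Proof of the Lower Bounds

Both constructions have $H=2$ and absorbing states *goal* and *fail*. The only reward is 1 at *goal*. With probability $1-p$ the initial state is idle and leads to *fail* under every action. Otherwise it belongs to one of $m$ equally likely blocks. Each block uses its own coordinates of $\theta$, and *fail* has feature vector zero.

### B.1 Proof of Theorem 5.7

**Parameters.** Suppose such a learner exists. Fix an integer $t>1/\alpha$. Choose an integer $s$ so that the learner reads at most $n^{s-2}$ demonstrations whenever $d\le n^{t+2}$ and $n$ is large. Take $\kappa$ and $\chi$ from Assumption 5.6. The predicate $\chi$ is necessarily nonconstant. Set

$$m=n^t,\qquad d=\kappa nm,\qquad p=400\cdot2^\kappa\epsilon.$$

For large $n$ we have $d\le n^{t+2}$ and $p\le1$. Also $Kp=O(d^{1-\alpha})=o(m)$, because $(t+1)(1-\alpha)<t$.

**The instance.** Independently for each block $j$, draw a uniform seed $z^j\in\{0,1\}^n$ and a uniform pattern $y^j\in\chi^{-1}(0)$. With probability $1-o(1)$, every seed has between $n/3$ and $2n/3$ ones. Each label then has probability at least $4^{-\kappa}$ in every block.

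An initial state in block $j$ displays two tuples in random order. One is uniform among tuples with $\chi(z^j_\iota)=1$, and the other is uniform among those with $\chi(z^j_\iota)=0$. An action selects one of the tuples. Selecting $\iota$ leads to *goal* with logit

$$2n\sum_{l\le\kappa}\Big(\mathbf 1\{z^j_{\iota_l}\ne y^j_l\}-\frac1{2\kappa}\Big).$$

This is linear in the one-hot encoding of $\iota$ in $\{0,1\}^{\kappa n}$. After normalizing the features, $\|\theta^\star\|_2\le2n\sqrt{\kappa d}\le d^2$. The expert selects the tuple with label 1.

Except with probability $e^{-n}$, a selection fails exactly when $z_\iota^j=y^j$. We analyze this deterministic rule. The replacement changes values by at most $e^{-n}$ and the law of the learner's run by $o(1)$. Under the deterministic rule the expert never fails in a block, so the demonstrations are independent of the patterns.

**A successful learner predicts the labels.** Call a block *untouched* if no interaction starts in it. The expected fraction of touched blocks is $o(1)$.

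For the output policy, let $f_j(y)$ be the probability, within block $j$, of selecting a tuple with $z^j_\iota=y$. Then $e_j=\sum_{y\in\chi^{-1}(0)}f_j(y)$ is the probability of selecting label 0. The gap equals $\frac pm\sum_jf_j(y^j)$.

Condition on the seeds and on the learner's entire view, including its output. The patterns of the untouched blocks remain independent and uniform. Suppose more than $m/10$ untouched blocks have $e_j>1/10$. Then their contribution to $\frac1m\sum_jf_j(y^j)$ has mean at least $2^{-\kappa}/100$. By Hoeffding's inequality, it is at least $2^{-\kappa}/200$ with probability $1-o(1)$, and the gap is then at least $2\epsilon$.

The learner succeeds with probability at least $1/2-o(1)$. So with that probability, at most $m/10$ untouched blocks have $e_j>1/10$. For an independent uniform block $j^\star$, it follows that

$$\Pr[j^\star\text{ is untouched and }e_{j^\star}\le1/10]\ge0.45-o(1).\tag{14}$$

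**The distinguisher.** Given $n^s$ labelled tuples, choose $j^\star$ uniformly and generate the seeds and patterns of all other blocks. Form the demonstrations in block $j^\star$ by pairing unused tuples of opposite labels, in random order, with outcome *goal*. Run the learner, and reject if any interaction starts in $j^\star$. Otherwise, test the output policy on $n$ unused pairs. Accept if it selects label 1 on at least $3n/4$ of them.

This takes polynomial time. With probability $1-o(1)$, there are enough tuples of both labels.

If the labels are pseudorandom, then up to $o(1)$ in total variation the simulation agrees with a real run until it rejects. By (14), it accepts with probability at least $0.45-o(1)$. If the labels are fair coins, the position of label 1 in a test pair is independent of the pair and of the policy. It then accepts with probability $o(1)$. The advantage exceeds $1/3$ for all large $n$, contradicting Assumption 5.6. ∎

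### B.2 Proof of Theorem 5.8

We use a missing-mass construction in the style of Rajaraman et al. (2020). Let $m=\lfloor d/(n+1)\rfloor$, $p=4\epsilon$ and $\mathcal A=\{\pm1\}^n$. Block $j$ has an independent uniform secret $z^j\in\mathcal A$, which the expert plays. Action $a$ reaches *goal* with logit $w(\langle a,z^j\rangle-n+1)$, where $w=\log(100(N+K+1)/\epsilon)$.

Replace this by the rule that $a$ succeeds exactly when $a=z^j$. The replacement changes the law of the run by at most $1/100$, and each value by at most $\epsilon/100$.

Suppose $N\le m/(40\epsilon)$. A given block appears in the demonstrations with probability at most $Np/m\le1/10$. If it does not appear, the learner's trials and its final action are at most $K+1$ guesses at a uniform secret, with only hit-or-miss feedback. The final action is then correct with probability at most $(K+1)2^{-n}\le1/100$.

Let $u$ be the output policy's success probability, averaged over blocks. We have shown $\mathbb Eu\le0.11$. The true gap is at least $4\epsilon(1-u)-\epsilon/50$, so success requires $u\ge0.745$. By Markov's inequality, the learner succeeds with probability at most $0.11/0.745+0.01<1/2$. Hence $N>m/(40\epsilon)=\Omega(d/(n\epsilon))$. ∎
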